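\documentclass[12pt]{amsart}
\usepackage{geometry,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title[Obtuse triples and fractal barycenters]{Obtuse triples and fractal barycenters for dendritic measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which families of five or more skeletons in $\R^d$ have curve-like Wasserstein barycenters for all mass distributions on them. Here a skeleton is a finite union of $C^3$ arcs, and we assume that no subarc lies in a hyperplane. If no three of the skeletons have tangent vectors with $(e_1\cdot e_2)(e_2\cdot e_3)(e_3\cdot e_1)<0$, every barycenter lies on a connected set of bounded length. Otherwise the skeletons carry bounded densities, supported on Cantor sets, whose barycenter is unique and gives no mass to any rectifiable curve. For $d\ge3$ and six or more skeletons, under an open condition on six tangent lines, the unique barycenter can have Hausdorff dimension greater than one. Both constructions apply to multi-marginal transport on the line with general $C^3$ costs, under open conditions on the mixed second derivatives at a single point.
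\end{abstract}

\maketitle

\section{Introduction}

In this paper we ask when the Wasserstein barycenter of several treelike measures is again carried by curves. The question comes from the work of Kim, Pass and Schneider \cite{KPS}, who model the root system of a plant as a mass distribution on a one dimensional skeleton and look for an average of several such systems which still resembles a root. They find that the barycenter of Agueh and Carlier \cite{AC} can fail this test, and they propose a layerwise variant in its place.

Their examples in which the dimension increases rest on three mutually orthogonal segments. Every coupling of these segments is optimal, so there are solid barycenters, but there are also barycenters on curves. It would be reasonable to blame the failure on this degeneracy. Finitely supported measures always have a barycenter with no more atoms than all the data together \cite{ABM}, which suggests that measures on curves should always have at least one barycenter on curves. One might also expect that limbs in general position cause no difficulty.

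We show that both expectations are false, and we identify the geometric obstruction. Call three vectors \emph{obtuse} if the product of their three pairwise inner products is negative. Consider $m\ge5$ skeletons with $C^3$ limbs, no piece of which lies in a hyperplane. If no three of them have obtuse tangents, then all barycenters of all measures on them lie on connected sets of bounded length. If three of them do, even at one triple of points, then the skeletons carry bounded densities whose barycenter is unique and purely unrectifiable; see Theorem~\ref{thm:dichotomy}. The first half follows from a classical rearrangement argument. The converse is our main contribution, and in it the skeletons and the weights are given and only the densities are chosen.

In dimension three or more, and for $m\ge6$, we also obtain unique barycenters of Hausdorff dimension greater than one. This happens under an open condition on six tangent lines, and the condition can be met inside every open set of directions that contains an obtuse triple; see Theorem~\ref{thm:dimension}. For limbs confined to a cone around the vertical, the critical half-angle is therefore exactly $\pi/4$. The densities in both theorems are supported on Cantor sets of positive length. For smooth positive densities on the same skeletons, we deduce that there is no uniform bound on the length of a tree needed to carry a fixed fraction of the barycenter; see Corollary~\ref{cor:length}.

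The constructions belong to the theory of multi-marginal transport on the line. A cost $c$ is called compatible if its mixed second derivatives satisfy $c_{ij}c_{jk}c_{ki}<0$ for all distinct $i,j,k$. For such costs, optimal plans lie on monotone curves; this goes back to Lorentz \cite{Lorentz} and Carlier \cite{Carlier}, see \cite[Section 2.3.1]{PassSurvey}. Theorem~\ref{thm:unrect} is a converse for $m\ge5$. If the opposite inequality holds at one point, and the mixed derivatives there are in general position, then rectifiability fails for some marginals with bounded densities. With two marginals, by contrast, nondegeneracy of the mixed derivative suffices for rectifiability \cite{MPW}.

High dimensional and fractal plans have appeared before. Pass \cite{PassLocal} bounds the dimension of the support in terms of the mixed derivatives. Plans spread over surfaces are known for convex functions of the sum \cite{PassLocal}, for the determinant \cite{CN} and for the cost $xyz$ \cite{GZ}. The work closest to ours is that of Di Marino, Gerolin and Nenna \cite{DGN}, who construct fractal optimal maps for convex functions of the sum. In these examples the special form of the cost produces a whole surface on which every measure is optimal, and a fractal solution is one choice among many. Here no such surface is assumed, the fractal is the only solution, and the hypotheses survive small $C^2$ perturbations within the class of $C^3$ costs. A fractal solution of a different problem, with two dimensional marginals prescribed, is found in \cite{GKZ}. Among our tools, the transversality condition of Section~\ref{sec:tools} is a diagonal version of the Arnold hypothesis of Colin de Verdi\`ere \cite{CdV}. The potentials are assembled from Taylor polynomials as in Whitney's extension theorem, and the sets are relatives of lacunary Weierstrass graphs.

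Section~\ref{sec:skeletons} states the results on barycenters and proves their positive parts. Section~\ref{sec:tools} collects some linear algebra. The two constructions occupy Sections~\ref{sec:unrect} and~\ref{sec:dim}, and Section~\ref{sec:length} concerns root length.

\section{Wasserstein barycenters of skeletal measures}\label{sec:skeletons}

Fix weights $\lambda_1,\dots,\lambda_m>0$ with sum $1$. A \emph{barycenter} of compactly supported probability measures $\mu_1,\dots,\mu_m$ on $\R^d$ is a minimizer of $\nu\mapsto\sum_i\lambda_iW_2^2(\nu,\mu_i)$. A measure is \emph{purely unrectifiable} if it vanishes on every Lipschitz image of $[0,1]$.

\begin{definition}
A \emph{limb} is the image of an injective $C^3$ map $g:[0,1]\to\R^d$ with $g'\neq0$. A \emph{skeleton} is a finite union of limbs, and its \emph{tangent lines} are the lines $\R g'(s)$, $0<s<1$. A skeleton is \emph{nonflat} if no subarc of a limb lies in an affine hyperplane. Three lines $\R e_1,\R e_2,\R e_3$ form an \emph{obtuse triple} if
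$$(e_1\cdot e_2)(e_2\cdot e_3)(e_3\cdot e_1)<0.$$
\end{definition}

For a limb of a nonflat skeleton and any $e\ne0$, the open set $\{s:e\cdot g'(s)\neq0\}$ is dense. Densities on skeletons are taken with respect to the one dimensional Hausdorff measure $\mathcal H^1$, which we also call length.

\begin{theorem}\label{thm:dichotomy}
Let $d\ge2$ and $m\ge5$, and let $S_1,\dots,S_m\subset\R^d$ be nonflat skeletons.
\begin{enumerate}
\item[(a)] Suppose that tangent lines of $S_i,S_j,S_k$ never form an obtuse triple when $i,j,k$ are distinct. Then there is $L<\infty$ such that, for all probability measures $\mu_i$ on $S_i$, every barycenter is supported in a compact connected set of length at most $L$.
\item[(b)] Otherwise, there are probability measures $\mu_i$ on $S_i$, with bounded densities, whose barycenter is unique and purely unrectifiable.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:dimension}
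Let $d\ge3$ and let $\Theta$ be an open set of lines through the origin of $\R^d$.
\begin{enumerate}
\item[(a)] If $\Theta$ contains no obtuse triple, the conclusion of Theorem~\ref{thm:dichotomy}(a) holds for every finite family of skeletons whose tangent lines belong to $\Theta$.
\item[(b)] Otherwise, there is a nonempty open set $U\subset\Theta^6$ with the following property. Let $m\ge6$, let $S_1,\dots,S_6$ be skeletons having tangent lines $L_1,\dots,L_6$, respectively, with $(L_1,\dots,L_6)\in U$, and let $S_7,\dots,S_m$ be nonflat skeletons. Then, for any weights, there are probability measures $\mu_i$ on $S_i$, with bounded densities, whose barycenter $\nu$ is unique and satisfies
$$\nu(B(z,r))\le Cr^{1+\frac1{2000m}}\qquad(z\in\R^d,\ r>0).$$
In particular, every set of positive $\nu$-measure has Hausdorff dimension greater than one.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:cone}
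An open set $\Theta$ containing two orthogonal lines contains an obtuse triple: if $e\perp f$, take $e+\eps f$, $e-\eps f$ and $f$. Hence the lines at an angle less than $\varphi$ from the vertical contain an obtuse triple exactly when $\varphi>\pi/4$.

Penalizing vertical transport is mentioned in \cite{KPS} as an alternative to the layerwise distance. Suppose that the cost is $|x-x'|^2+A^2|y-y'|^2$ on $\R^2\times\R$, and that the limbs are graphs $x=g(y)$ with $|g'|<\ell$. Stretching the vertical axis and applying Theorem~\ref{thm:dimension}, we find that this penalty guarantees one dimensional barycenters for all such data if and only if $A\ge\ell$.
\end{remark}

\subsection{The multi-marginal problem}
Given a cost $c$, an \emph{optimal plan} is a minimizer of $\int c\,d\gamma$ among measures $\gamma$ with prescribed marginals. Put $\Delta_\lambda(z)=\sum_i\lambda_iz_i$. The barycenters are exactly the measures $(\Delta_\lambda)_\#\gamma$, where $\gamma$ is optimal for the cost $-\frac12|\Delta_\lambda|^2$ and the marginals $\mu_i$; compare \cite{AC}. This follows by gluing optimal couplings of $\nu$ with the $\mu_i$ and using
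$$\sum_i\lambda_i|z_i-y|^2=\sum_i\lambda_i|z_i|^2-|\Delta_\lambda(z)|^2+|\Delta_\lambda(z)-y|^2.$$
Exchanging a set $I$ of coordinates between two points $z,z'$ in the support of an optimal plan cannot lower their total cost \cite[Lemma 2.2]{PassLocal}. In our case this reads
\begin{equation}\label{eq:swap}
\sum_{i\in I,\ j\notin I}\lambda_i\lambda_j(z_i-z_i')\cdot(z_j-z_j')\ge0.
\end{equation}
With $I=\{i\}$ we get $|\Delta_\lambda(z)-\Delta_\lambda(z')|\ge\lambda_i|z_i-z_i'|$, so $\Delta_\lambda$ is bi-Lipschitz on the support. For parts (b) it therefore suffices to choose a limb $g_i$ in each $S_i$ and to construct a unique optimal plan on $\R^m$, with the corresponding properties, for the cost
\begin{equation}\label{eq:cost}
c(x)=-\tfrac12\Big|\sum_i\lambda_ig_i(x_i)\Big|^2.
\end{equation}
Its mixed derivatives are $c_{ij}=-e_i\cdot e_j$, where $e_i=\lambda_ig_i'(x_i)$. Affine changes of parameter multiply the $e_i$ by arbitrary nonzero numbers. In particular, an obtuse triple can be normalized so that its three inner products equal $-1$.

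\begin{proof}[Proof of Theorems~\ref{thm:dichotomy}(a) and~\ref{thm:dimension}(a)]
Choose one limb $g_i$ from each skeleton, and let $G_{ij}(s,t)=g_i'(s)\cdot g_j'(t)$ for $i\neq j$. We claim that $G_{ij}$ is nonzero on a dense set and does not take both signs. In Theorem~\ref{thm:dimension} this holds because $\Theta$ contains no orthogonal pair, by Remark~\ref{rem:cone}.

In Theorem~\ref{thm:dichotomy}, density follows from nonflatness. Let $e$ be a tangent vector of a third limb $g_k$, and put $a(s)=e\cdot g_i'(s)$ and $b(t)=e\cdot g_j'(t)$. By hypothesis, $a(s)b(t)G_{ij}(s,t)\ge0$. The closures of $\{a>0\}$ and $\{a<0\}$ cover $[0,1]$, so if both were nonempty they would share a point $s_0$. Then $b(t)G_{ij}(s_0,t)$ would vanish identically, although each factor is nonzero on a dense open set. Thus $a$ does not take both signs. The same holds for $b$, and hence for $G_{ij}$.

Orient the limbs so that $G_{1i}\ge0$ for $i>1$. As there is no obtuse triple, $G_{ij}\ge0$ for all $i\ne j$. By integration, $(g_i(s)-g_i(s'))\cdot(g_j(t)-g_j(t'))$ has the sign of $(s-s')(t-t')$. Let $x,x'\in[0,1]^m$ be the parameters of two points in the support of an optimal plan. Applying \eqref{eq:swap} with $I=\{i:x_i<x_i'\}$ shows that $x\le x'$ or $x'\le x$ coordinatewise. A totally ordered subset of $[0,1]^m$ is a $1$-Lipschitz graph over $\sum_ix_i$, so it lies on a curve of length at most $m$. There are finitely many choices of limbs. The barycenter therefore lies on a bounded number of curves of bounded length in a fixed bounded set, and we join these by segments.
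\end{proof}

\section{Exposed sets and transversal matrices}\label{sec:tools}

\begin{definition}
A compact set $K\subset\R^m$, with coordinate projections $E_1,\dots,E_m$, is \emph{exposed} for $c$ if every coordinate is injective on $K$ and there are continuous functions $u_i:E_i\to\R$ such that $c(y)-\sum_iu_i(y_i)$ vanishes on $K$ and is positive on $\prod_iE_i\setminus K$.
\end{definition}

A probability measure on an exposed set is the unique optimal plan for its marginals. Indeed, a competitor with no greater cost is concentrated on $K$, and a measure on $K$ is determined by its first marginal.

In building the $u_i$ we can alter only the diagonal of the Hessian of $c-\sum_i u_i$. The next condition says that this is enough to keep the Hessian degenerate. We write $H[y]=y^THy$.

\begin{definition}
A positive semidefinite symmetric matrix $H$ is \emph{transversal} if the restrictions of the squares $y_i^2$ to $\ker H$ span all quadratic forms on $\ker H$.
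\end{definition}

\begin{lemma}\label{lem:correct}
Let $H_0$ be transversal, with kernel of dimension $k$. There is a smooth map $\Gamma$ from the symmetric matrices near $H_0$ to the diagonal matrices, with $\Gamma(H_0)=0$, such that $H-\Gamma(H)$ is transversal and has a $k$-dimensional kernel depending smoothly on $H$. Moreover, if $H$ is near $H_0$ and $\dim\ker H=k$, and if $B$ is a small symmetric matrix with $B[y]=0$ on $\ker H$, then $|\Gamma(H+B)|\le C|B|^2$.
\end{lemma}

\begin{proof}
Write matrices in blocks with respect to $\ker H_0\oplus(\ker H_0)^\perp$. Near $H_0$ the block $H_{22}$ is positive definite. Let
$$\Sigma(H)=H_{11}-H_{12}H_{22}^{-1}H_{21},\qquad J_Hy=(y,-H_{22}^{-1}H_{21}y).$$
Then $\dim\ker H=k$ if and only if $\Sigma(H)=0$. In that case $H\ge0$ and $\ker H$ is the range of $J_H$. Differentiation gives $D\Sigma(H)B=J_H^TBJ_H$. By transversality, $D\Sigma(H_0)$ maps some subspace $\mathcal D$ of the diagonal matrices isomorphically onto the quadratic forms on $\ker H_0$. The implicit function theorem gives $\Gamma(H)\in\mathcal D$ with $\Sigma(H-\Gamma(H))=0$ and $|\Gamma(H)|\le C|\Sigma(H)|$. The spanning condition is open, so $H-\Gamma(H)$ is transversal. In the last assertion, $\Sigma(H)=0$ and $D\Sigma(H)B=0$, so $\Sigma(H+B)=O(|B|^2)$.
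\end{proof}

The second lemma allows us to add marginals.

\begin{lemma}\label{lem:border}
Let $A$ be a symmetric $m\times m$ matrix whose upper left $n\times n$ block $H_0$ is transversal. On $\ker H_0$ define $\ell_i(y)=y_i$ for $i\le n$ and $\ell_j(y)=\sum_{i\le n}A_{ji}y_i$ for $j>n$. For small $\eps>0$ there is a transversal matrix which agrees with $A$ off the diagonal and whose kernel consists of the vectors
$$\big(\ell_1^\eps(y),\dots,\ell_n^\eps(y),-\eps\ell_{n+1}^\eps(y),\dots,-\eps\ell_m^\eps(y)\big),\qquad y\in\ker H_0,$$
where the linear forms $\ell_i^\eps$ tend to $\ell_i$ as $\eps\to0$.
\end{lemma}

\begin{proof}
Let $B$ and $E$ be the upper right and lower right blocks of $A$. Replace $E$ by $E_\eps=E+\eps^{-1}I$, and replace $H_0$ by $H_0-\Gamma(H_0-BE_\eps^{-1}B^T)$. By Lemma~\ref{lem:correct}, the Schur complement of $E_\eps$ is transversal and its kernel $W_\eps$ tends to $\ker H_0$. The new matrix is positive semidefinite, with kernel $\{(y,-E_\eps^{-1}B^Ty):y\in W_\eps\}$, and $E_\eps^{-1}=\eps(I+O(\eps))$. The first $n$ squares already span the quadratic forms on this kernel.
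\end{proof}

We will also use Dirichlet's theorem: for real $\alpha_1,\dots,\alpha_m$ and a positive integer $Q$, there is an integer $1\le q\le Q^m$ with $\dist(q\alpha_i,\Z)\le1/Q$ for all $i$.

\section{Unrectifiable barycenters}\label{sec:unrect}

\begin{theorem}\label{thm:unrect}
Let $m\ge5$, let $c$ be $C^3$ near $x^0\in\R^m$, and write $c_{ij}=\partial_i\partial_jc(x^0)$. Suppose that $c_{12}c_{23}c_{13}>0$. On the plane
$$T_0=\{y\in\R^3:\ y_1/c_{23}+y_2/c_{13}+y_3/c_{12}=0\}$$
define $\ell_i(y)=y_i$ for $i\le3$ and $\ell_j(y)=\sum_{i\le3}c_{ij}y_i$ for $j>3$. Suppose that none of these forms is zero and that $\ell_1,\dots,\ell_5$ are pairwise nonproportional. Then there are marginals with bounded densities, supported arbitrarily close to the points $x_i^0$, for which the optimal plan is unique and purely unrectifiable.
\end{theorem}

\begin{remark}
Among the matrices $(c_{ij})$ with $c_{12}c_{23}c_{13}>0$, the conditions on the $\ell_i$ exclude only a proper algebraic subset.
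\end{remark}

The proof repeatedly replaces a segment by many short segments which alternate between two parallel lines. The distance between the lines is chosen so that, in every coordinate, the short segments almost tile the projection of the original one. We isolate this step in a linear model.

\subsection{The two-line pattern}

\begin{lemma}\label{lem:pattern}
Fix $\kappa>0$, and let $\eta>0$ be sufficiently small in terms of $\kappa$ and $m$. Let $\theta_1,\dots,\theta_m\in[0,1]$ include $0$ and $1$, and suppose that five of them are pairwise at distance at least $\kappa$. Put
$$T=\{\xi\in\R^m:\ \xi_i=s+\theta_it\text{ for some }s,t\in\R\}.$$
Then there is $\sigma\in[\eta^{29+5m},\eta^{28}]$ with the following properties. For integers $k$ with $|k|\sigma\le\frac12-2\eta$, let $t_k=0$ if $k$ is even and $t_k=\eta$ if $k$ is odd, and set
$$p_i^k=k\sigma+\theta_it_k,\qquad J_i^k=\{r:|r-p_i^k|\le(\tfrac12-\tfrac\eta4)\sigma\}.$$
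\begin{enumerate}
\item[(i)] For each $i$, the $J_i^k$ are disjoint subsets of $[-\frac12,\frac12]$.
\item[(ii)] There are polynomials $f_i^k$ of degree at most two, with coefficients bounded in terms of $\kappa$ and $m$, such that $\sum_if_i^k(\xi_i)=0$ on $T$ for each $k$, while
$$\sum_if_i^{k_i}(\xi_i)\ge\sigma^{9/4}\quad\text{on }T\cap\prod_iJ_i^{k_i}$$
whenever $k_1,\dots,k_m$ are not all equal.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=\lceil\eta^{-27}\rceil$. Dirichlet's theorem, applied to the $N\theta_i$, gives a multiple $q$ of $N$ and integers $n_i$ with $N\le q\le N\lceil\eta^{-5}\rceil^m$ and $|q\theta_i-n_i|\le\eta^5$. Then $\sigma=\eta/(2q)$ lies in the stated range, and
\begin{equation}\label{eq:resonance}
|\theta_i\eta-2n_i\sigma|\le2\eta^5\sigma.
\end{equation}
Put $j_i(k)=k$ for even $k$ and $j_i(k)=k+2n_i$ for odd $k$. The map $j_i$ is injective and preserves parity. By \eqref{eq:resonance}, every point of $J_i^k$ is within $(\frac12-\frac\eta5)\sigma$ of $j_i(k)\sigma$. Since also $|p_i^k|\le\frac12-\eta$, this proves (i).

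Relabel so that $\theta_1=0$, $\theta_2=1$ and $\theta:=\theta_3\in[\kappa,1-\kappa]$. Let
$$a_1=\frac1\theta,\qquad a_2=\frac1{1-\theta},\qquad a_3=-\frac1{\theta(1-\theta)},\qquad a_i=0\quad(i>3).$$
Then $\sum_ia_i\xi_i^2=t^2$ on $T$. By inverting a Vandermonde matrix with five separated nodes, we can write each $t^l$ with $l\le4$ as a combination of the $(s+\theta_it)^l$, with bounded coefficients. Hence there are polynomials $P_i$ and $R_i^k$ of degree at most four, with bounded coefficients and with $R_i^k$ depending only on $i$ and the parity of $k$, such that
$$\sum_iP_i(\xi_i)=t^2(t-\eta)^2,\qquad\sum_iR_i^k(\xi_i)=(t-t_k)^2\qquad\text{on }T.$$
Define $f_i^k$ to be the second order Taylor polynomial at $p_i^k$ of
$$P_i(r)-(\eta^2+\eta^4\sigma^2)\,a_i(r-p_i^k)^2+\eta^4\sigma^2R_i^k(r).$$
For fixed $k$, the sum of these functions on $T$ is $t^2(t-\eta)^2-\eta^2(t-t_k)^2$, which is divisible by $(t-t_k)^3$. Thus $\sum_if_i^k=0$ on $T$.

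Now let $\xi\in T\cap\prod_iJ_i^{k_i}$, where the $k_i$ are not all equal, and let $\Phi=\sum_if_i^{k_i}(\xi_i)$. Write $\|r\|=\dist(r,\sigma\Z)$. The Taylor remainders are $O(\sigma^3)$, and $(\xi_i-p_i^{k_i})^2=\|\xi_i\|^2+O(\eta^5\sigma^2)$. Therefore
\begin{equation}\label{eq:Phi}
\Phi=t^2(t-\eta)^2-\eta^2\sum_ia_i\|\xi_i\|^2+\eta^4\sigma^2\sum_iR_i^{k_i}(\xi_i)+O(\eta^7\sigma^2).
\end{equation}
It suffices to prove $\Phi\ge\eta^7\sigma^2$, since $\eta^7\ge\sigma^{1/4}$. Let $t^*\in\{0,\eta\}$ be nearest to $t$. The first term of \eqref{eq:Phi} is at least $\eta^2(t-t^*)^2/4$, and the others are $O(\eta^2\sigma^2)$. So we are done if $|t-t^*|\ge C_1\sigma$, for a large constant $C_1$.

Suppose that $|t-t^*|<C_1\sigma$, and put $\xi_i^*=s+\theta_i(t-t^*)$. Let $j_i^*=j_i(k_i)$ if $t^*=0$, and $j_i^*=j_i(k_i)-2n_i$ if $t^*=\eta$. By \eqref{eq:resonance},
$$|\xi_i^*-j_i^*\sigma|\le(\tfrac12-\tfrac\eta6)\sigma,\qquad\|\xi_i^*\|^2=\|\xi_i\|^2+O(\eta^5\sigma^2).$$
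Also $t^2(t-\eta)^2=\eta^2\sum_ia_i(\xi_i^*)^2+O(\sigma^3)$. With $\psi(r)=r^2-\|r\|^2$, we obtain
\begin{equation}\label{eq:Phi2}
\Phi=\eta^2\sum_ia_i\psi(\xi_i^*)+\eta^4\sigma^2\sum_iR_i^{k_i}(\xi_i)+O(\eta^7\sigma^2).
\end{equation}
The function $\psi$ is convex and piecewise affine, and its slope jumps by $2\sigma$ at each point of $(\Z+\frac12)\sigma$. Since $\xi_3^*=(1-\theta)\xi_1^*+\theta\xi_2^*$, we have $\sum_ia_i\chi(\xi_i^*)\ge0$ for every convex function $\chi$.

If $j_1^*\ne j_2^*$, some corner $h$ of $\psi$ lies between $\xi_1^*$ and $\xi_2^*$, at distance at least $\eta\sigma/6$ from both. The function $\psi(r)-2\sigma(r-h)_+$ is convex, and
$$\sum_ia_i(\xi_i^*-h)_+=\min\Big(\frac{|\xi_1^*-h|}{\theta},\frac{|\xi_2^*-h|}{1-\theta}\Big)\ge\frac{\eta\sigma}6.$$
Hence $\Phi\ge\eta^3\sigma^2/3-O(\eta^4\sigma^2)$, which is enough.

If $j_1^*=j_2^*$, then all the $j_i^*$ coincide, because every $\xi_i^*$ lies between $\xi_1^*$ and $\xi_2^*$. So the $k_i$ have the same parity, and the $t_{k_i}$ have a common value. This value is not $t^*$, since otherwise $k_i=j_i^*$ for every $i$ and the $k_i$ would be equal. Hence $\sum_iR_i^{k_i}(\xi_i)=(t-t_{k_1})^2\ge\eta^2/4$, and \eqref{eq:Phi2} gives $\Phi\ge\eta^6\sigma^2/4-O(\eta^7\sigma^2)$. This is again enough.
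\end{proof}

\subsection{Iterating the pattern}

\begin{proof}[Proof of Theorem~\ref{thm:unrect}]
Let $h=\sqrt{c_{12}c_{23}c_{13}}\,(c_{23}^{-1},c_{13}^{-1},c_{12}^{-1})^T$. The matrix $hh^T$ has off-diagonal entries $c_{ij}$ and kernel $T_0$. It is transversal, because $y_1,y_2,y_3$ are pairwise nonproportional on $T_0$. Lemma~\ref{lem:border} gives a transversal matrix $H_0$ which agrees with $D^2c(x^0)$ off the diagonal. Its kernel is a plane on which no coordinate vanishes identically and the first five coordinates are pairwise nonproportional.

For $H$ near $H_0$ with two dimensional kernel, choose $v=v(H)\in\ker H$, Lipschitz in $H$, with all $|v_i|$ bounded away from zero. After dividing the $i$th coordinate by $v_i$, the kernel contains $(1,\dots,1)$. It then has the form $T$ of Lemma~\ref{lem:pattern}, with $\kappa$ independent of $H$. All constants below are uniform for $(x,H)$ in a fixed small neighbourhood of $(x^0,H_0)$.

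\smallskip\noindent\emph{Step 1: cells.}
A \emph{cell} consists of a center $x$, a size $\delta$, and polynomials $u_1,\dots,u_m$ of degree at most two. We require that $F(y)=c(y)-\sum_iu_i(y_i)$ satisfy $F(x)=0$ and $DF(x)=0$, that $H=D^2F(x)$ be transversal with two dimensional kernel, and that $(x,H)$ lie in our neighbourhood. The \emph{box} of the cell is $\{y:|\xi_i|\le\frac12\text{ for all }i\}$, where $\xi_i=(y_i-x_i)/(\delta v_i)$. By Taylor's theorem, on the box,
\begin{equation}\label{eq:taylor}
c_0\delta^2\dist(\xi,T)^2-C\delta^3\le F(y)\le C\delta^2,
\end{equation}
where $c_0>0$.

Let $\eta_0$ be small, $\eta_n=2^{-n}\eta_0$ and $A=10(29+5m)$. We start from a cell with center $x^0$, Hessian $H_0$ and size $\eta_0^A$. Each cell of generation $n$ will have $\delta\le\eta_n^A$. Given such a cell, apply Lemma~\ref{lem:pattern} with $\eta=\eta_n$, and note that $\delta\le\sigma^{10}$. For each $k$ we construct a child of size $\delta'=(1-\eta)\sigma\delta$.

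Let $G(y)=\delta^{5/2}\sum_if_i^k(\xi_i)$. This quadratic polynomial vanishes on $x+\ker H$, and its Hessian $B$ is $O(\delta^{1/2})$. Let $p\in x+\ker H$ be the point with $\xi=p^k$. The vector $DG(p)$ is $O(\delta^{3/2})$ and is orthogonal to $\ker H$. So there is $x'=p+O(\delta^{3/2})$ with $H(x'-p)=-DG(p)$. Since $H(p-x)=0$, Taylor expansion gives
\begin{gather*}
(F+G)(x')=O(\delta^3),\qquad D(F+G)(x')=O(\delta^2),\\
D^2(F+G)(x')=H+B+O(\delta).
\end{gather*}
The form $B$ vanishes on $\ker H$, so by Lemma~\ref{lem:correct} the value of $\Gamma$ at the last matrix is $O(\delta)$. We subtract from $F+G$ the quadratic polynomial which has the same value and gradient at $x'$ and has this diagonal matrix as its Hessian. That polynomial is a sum of functions of one variable, each $O(\delta^3)$ on the parent box. We obtain a cell with center $x'$, Hessian $H'=H+O(\delta^{1/2})$, and polynomials
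\begin{equation}\label{eq:update}
u_i^k=u_i-\delta^{5/2}f_i^k(\xi_i)+O(\delta^3)\qquad\text{on the parent box}.
\end{equation}
In the coordinates of the parent, the box of the child satisfies
\begin{equation}\label{eq:side}
|\xi_i-p_i^k|\le\tfrac12(1-\eta)\sigma+C\delta^{1/2}.
\end{equation}
Its $i$th side therefore lies in $J_i^k$. For small $\eta_0$ we have $\delta'\le\eta_0\delta\le\eta_{n+1}^A$, and the total change of $(x,H)$ along any line of descent is small. So the construction continues indefinitely.

Let $K$ be the set of points lying in a box of every generation. The $i$th sides of the boxes of one generation are disjoint, so each coordinate is injective on $K$.

\smallskip\noindent\emph{Step 2: $K$ is exposed.}
By \eqref{eq:update}, the polynomials change by $O(\delta^{5/2})$ from a cell to its child. They therefore converge uniformly to continuous functions $u_i^\infty$ on the projections $E_i$ of $K$. By \eqref{eq:taylor}, $c=\sum_iu_i^\infty$ on $K$.

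Let $y\in\prod_iE_i\setminus K$, and consider the last box containing $y$. Each $y_i$ lies in the $i$th side of a child $k_i$, and the $k_i$ are not all equal. On that side, $|u_i^\infty-u_i^{k_i}|\le C(\sigma\delta)^{5/2}$. From \eqref{eq:taylor}, \eqref{eq:update} and $\delta\le\sigma^{10}$,
$$\delta^{-5/2}\Big(c(y)-\sum_iu_i^\infty(y_i)\Big)\ge c_0\delta^{-1/2}\dist(\xi,T)^2+\sum_if_i^{k_i}(\xi_i)-C\sigma^{5/2}.$$
The right side is positive if $\dist(\xi,T)\ge C_2\delta^{1/4}$, for a large constant $C_2$. Otherwise $\dist(\xi,T)\le C_2\sigma^{5/2}$, and by \eqref{eq:side} the nearest point of $T$ lies in $\prod_iJ_i^{k_i}$. By Lemma~\ref{lem:pattern}, the right side is then at least $\sigma^{9/4}-C\sigma^{5/2}>0$.

\smallskip\noindent\emph{Step 3: the marginals.}
Define a probability measure $\gamma$ on $K$ by dividing the mass of each cell equally among its children. There are at least $(1-5\eta)/\sigma$ children, so the ratio of mass to size grows by a factor of at most $(1-6\eta)^{-1}$ at each step. As $\sum\eta_n<\infty$, this ratio is bounded. Spread the mass of each cell of generation $n$ uniformly over its $i$th side. The resulting measures have uniformly bounded densities and converge weakly to the $i$th marginal of $\gamma$, which therefore has a bounded density.

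\smallskip\noindent\emph{Step 4: unrectifiability.}
Let $\phi:[0,1]\to\R^m$ be Lipschitz. The function $\phi_i$ maps the set where $\phi_i'$ is zero or undefined to a Lebesgue null set. By Step 3, the image of this set under $\phi$ is $\gamma$-null. The parameters at which all $\phi_i'$ exist and are nonzero split into countably many sets on each of which all the $\phi_i$ are bi-Lipschitz. It therefore suffices to prove $\gamma(Y)=0$ for closed sets $Y$ satisfying, for some $L$,
$$|y-y'|\le L\min_i|y_i-y_i'|\qquad(y,y'\in Y).$$
Take points in the children $k$ and $k+1$ of a cell. Their coordinates $\xi_i$ differ by at most $2\sigma$ when $\theta_i=0$, and by at least $\eta-2\sigma$ when $\theta_i=1$. As $\eta/\sigma\ge\eta_n^{-27}$, the set $Y$ cannot meet both children once $n$ is large. From then on it meets at most two thirds of the children of each cell, and so $\gamma(Y)=0$.
\end{proof}

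\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}(b)]
Relabel and choose limbs and parameters so that $e_i\cdot e_j=-1$ for distinct $i,j\le3$. For the cost \eqref{eq:cost}, we then have $T_0=\{y_1+y_2+y_3=0\}$ and $\ell_j(y)=-e_j\cdot e(y)$ for $j>3$, where $e(y)=\sum_{i\le3}y_ie_i$. The map $y\mapsto e(y)$ is injective on $T_0$, because there $e_i\cdot e(y)=(1+|e_i|^2)y_i$ for $i\le 3$. By nonflatness, for each nonzero $y\in T_0$ we have $\ell_j(y)\ne0$ on a dense open set of parameters $x_j$. We can thus choose $x_4^0,\dots,x_m^0$ successively so that $\ell_j$ does not vanish on any of the lines $\ker\ell_i$, $i<j$. Theorem~\ref{thm:unrect} now applies.
\end{proof}

\section{Barycenters of dimension greater than one}\label{sec:dim}

The sets constructed above have finite length, since the boxes of one generation have disjoint sides. To gain dimension we let the projections of different pieces interleave. We then need another way to distinguish the pieces. We will split off two terms of the cost which favour monotone pairs of coordinates, and use them to compare labels carried by the pieces.

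\begin{theorem}\label{thm:fractal}
Let $m\ge6$ and let $c$ be $C^3$ near $x^0\in\R^m$. Suppose there are $\alpha,\beta\in\R$ such that the Hessian at $x^0$ of
$$\tilde c(x)=c(x)+\alpha x_1x_2+\beta x_3x_4$$
agrees off the diagonal with a transversal matrix $H_0$, whose kernel $W$ has these properties:
\begin{enumerate}
\item[\bf H1] $\dim W=3$, and $y_1,y_2,y_3$ are coordinates on $W$;
\item[\bf H2] the nontrivial relation $\sum_{i\le4}r_iy_i=0$ on $W$ has $\alpha r_1r_2<0$ and $\beta r_3r_4<0$;
\item[\bf H3] no $y_i$ vanishes identically on the plane $T=\{y\in W:r_1y_1+r_2y_2=0\}$.
\end{enumerate}
Then there are marginals with bounded densities, supported arbitrarily close to the points $x_i^0$, for which the optimal plan $\gamma$ for $c$ is unique and satisfies $\gamma(B(y,r))\le Cr^{1+1/(2000m)}$ for all $y$ and $r$.
\end{theorem}

\begin{remark}\label{rem:open}
The conditions {\bf H1}--{\bf H3} are open in $W$. By Lemma~\ref{lem:correct}, the hypothesis of the theorem is therefore an open condition on the mixed derivatives $c_{ij}(x^0)$.
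\end{remark}

We first fix a frame. For $x$ near $x^0$, Lemma~\ref{lem:correct} gives a transversal matrix $H(x)$, Lipschitz in $x$, which agrees with $D^2\tilde c(x)$ off the diagonal and whose kernel $W(x)$ satisfies {\bf H1}--{\bf H3}. Choose a Lipschitz field $v(x)\in T(x)$ with all entries bounded away from zero. By {\bf H2}, $\alpha v_1v_2>0$ and $\beta v_3v_4>0$. After reflecting coordinates, we may assume that all $v_i>0$ and that $\alpha,\beta>0$.

Attach to the base point $x$ the coordinates $\xi_i=(y_i-x_i)/v_i(x)$. The relation in {\bf H2} becomes
\begin{equation}\label{eq:relation}
\xi_4-\xi_3=\omega(x)(\xi_2-\xi_1)\qquad\text{on }x+W(x),
\end{equation}
with $|\omega|$ bounded above and away from zero. Let $\tau(x),w(x)\in W(x)$ be the vectors along which $(\xi_1,\xi_2,\xi_3)$ changes by $(0,0,1)$ and $(0,1,0)$, respectively. Put $\theta_i=\tau_i/v_i$, so that $\theta_1=\theta_2=0$ and $\theta_3=\theta_4=1$.

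\subsection{Interleaved rows}
A \emph{row} $R$ consists of a base point $x$, a length $\delta$, a period $P$ and a dash length $\sigma$. We put $M=\lceil\delta^{-1/(1000m)}\rceil$ and $\eta=1/M$, and we require
\begin{equation}\label{eq:row}
M^{5m}\le\delta/P\le M^{15m},\qquad P/(2M)\le\sigma\le P.
\end{equation}
The $i$th \emph{shadow} $E_i(R)$ is the union of the \emph{dashes} $\{y_i:|\xi_i-aP|\le\sigma/2\}$, over the integers $a$ with $|a|P\le\delta/2-P$. The initial row has base point $x^0$, a very small length, and $P=\sigma=\delta M^{-5m}$. All lengths will be small enough that $M$ is large and $M^{31m}\le\delta^{-1/20}$.

To define the children of $R$, apply Dirichlet's theorem twice, the second time to the numbers $M^{11m}q\theta_i$. This gives integers $q$, $q'$ and $n_i$ with
\begin{gather*}
1\le q\le M^{4m},\qquad|q\theta_i-n_i|\le M^{-4},\\
M^{11m}\le q'\le M^{15m},\qquad\dist(q'q\theta_i,\Z)\le M^{-4}.
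\end{gather*}
There is one child for each pair of integers $(a,b)$ with $|a|P\le(\frac12-\eta)\delta$ and $0\le b<M$, so there are at most $M\delta/P$ children. We give them distinct, equally spaced \emph{labels} $\zeta_{ab}$, running from $0$ to $\delta^{5/4}$. The child $(a,b)$ has
\begin{gather}
\delta'=(1-\eta)\sigma,\qquad P'=P/q',\qquad\sigma'=(1-\eta)P'/M,\notag\\
x'=x+(aP+bP'/M)\,v(x)+bqP\,\tau(x)+\zeta_{ab}\,w(x).\label{eq:child}
\end{gather}
We have $M^{10m}\le\delta'/P'\le M^{15m}$ and
\begin{equation}\label{eq:small}
M^{-3}P'\ge\delta M^{-30m-3}\ge\delta^{21/20}.
\end{equation}
Hence the integer $M'$ of the child satisfies $M\le M'\le M^2$, and the child satisfies \eqref{eq:row}. Also $|x'-x|\le C\delta$ and $\delta'\le\delta/2$, so the base points stay near $x^0$ and converge along every line of descent. Let $K$ be the compact set of these limits. Define $\gamma$ on $K$ by dividing the mass of each row equally among its children.

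\begin{lemma}\label{lem:shadows}
For each $i$, the shadows of the children of $R$ lie in $E_i(R)$ and are at mutual distance at least $\delta^{21/20}$ in the coordinate $\xi_i$. The marginals of $\gamma$ have bounded densities, and $\gamma(B(y,r))\le Cr^{1+1/(2000m)}$.
\end{lemma}

\begin{proof}
By \eqref{eq:child}, \eqref{eq:small} and the choice of $q$ and $q'$,
$$\xi_i(x')=(a+bn_i)P+O(M^{-3}P),\qquad\xi_i(x')\in bP'/M+P'\Z+O(M^{-3}P').$$
On the shadow of the child, its own coordinate $\xi_i'$ satisfies $\xi_i=\xi_i(x')+\xi_i'+O(\delta^2)$. So every point of that shadow satisfies both
\begin{align}
|\xi_i-(a+bn_i)P|&\le(\tfrac12-\tfrac\eta4)\sigma,\label{eq:dash}\\
\dist(\xi_i,\ bP'/M+P'\Z)&\le(\tfrac12-\tfrac\eta4)P'/M.\label{eq:residue}
\end{align}
Since $|bn_i|P\le CM^{4m+1}P\le\eta\delta-P$, inequality \eqref{eq:dash} places the shadow inside a dash of $R$. Children with the same $b$ and different $a$ are separated by at least $\eta\sigma/2\ge P'$, by \eqref{eq:dash}. Children with different $b$ are separated by at least $P'/(2M^2)$, by \eqref{eq:residue}. With \eqref{eq:small}, this proves the first assertion.

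Let $|R|$ be $\sigma$ times the number of dashes of $R$; this number lies between $\delta/P-3$ and $\delta/P$. The sum of $|R'|$ over the children $R'$ is at least
$$\big((1-2\eta)\delta/P-1\big)\,M\,(\delta'/P'-3)\,\sigma'\ge(1-C\eta)|R|.$$
The sum of $\eta$ along any line of descent is uniformly bounded, so the mass of $R$ is at most a constant times $|R|$. The shadows of one generation are disjoint, and the densities are bounded as in Step 3 of the proof of Theorem~\ref{thm:unrect}.

For the last assertion, let $p\in K$ descend from the child $(a,b)$. Applying \eqref{eq:dash} one generation further down gives $|\xi_3'(p)-\xi_1'(p)|\le(M')^{4m+1}P'\le\eta\delta'$. Hence
$$\xi_3(p)-\xi_1(p)=bqP+O(\eta P).$$
So there is $c_1>0$ such that points of $K$ descending from children with different $b$ are at distance at least $c_1P$, and points descending from any two different children are at distance at least $c_1P'$.

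Fix $p\in K$ and a small $r>0$. Choose the ancestor $R$ of $p$ with $c_1P'<r\le c_1P$. Apply the preceding statement to $R$ and to its ancestors. It shows that all points of $K$ in the open ball $B(p,r)$ descend from children of $R$ with one and the same $b$. By \eqref{eq:residue}, their first coordinates lie in a set of Lebesgue measure at most $Cr/M$. Since the first marginal has bounded density and $r\ge c_1\delta^2$,
$$\gamma(B(p,r))\le Cr\,\delta^{1/(1000m)}\le Cr^{1+1/(2000m)}.$$
Arbitrary centers and radii follow by enlarging $C$.
\end{proof}

Theorem~\ref{thm:fractal} follows from Lemma~\ref{lem:shadows} and the next lemma.

\begin{lemma}
The set $K$ is exposed for $c$.
\end{lemma}

\begin{proof}
\emph{Step 1: labels.}
For distinct $p,p'\in K$, let $\rho=\rho(p,p')$ be the length of their last common ancestor, and put $\rho(p,p)=0$. By Lemma~\ref{lem:shadows},
\begin{equation}\label{eq:holder}
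C^{-1}\rho^{21/20}\le|p_i-p_i'|\le C\rho\qquad\text{for every }i.
\end{equation}
In particular, each coordinate is injective on $K$. Let $z(p)$ be the sum of the labels along the line of descent of $p$. Labels of different children of a row differ by at least $\delta^{1/4}P/M$. The later labels along a line of descent add up to at most $2P^{5/4}$, which is less than half as much by \eqref{eq:row}. Consequently
\begin{equation}\label{eq:label}
\rho^{13/10}\le|z(p)-z(p')|\le2\rho^{5/4}.
\end{equation}

Let $p$ descend from $R$. Add up the increments \eqref{eq:child} from $R$ onwards, replacing each later frame by the frame at $x$. The frames differ by $O(\delta)$, so
\begin{equation}\label{eq:expansion}
p=x+sv(x)+t\tau(x)+(z(p)-z_R)w(x)+O(\delta^2)
\end{equation}
for some $s,t$, where $z_R$ is the sum of the labels of $R$ and its ancestors. In the coordinates of $R$, put $Z=\xi_2-\xi_1$ and $\bar Z=(\xi_4-\xi_3)/\omega(x)$. Then
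\begin{equation}\label{eq:read}
Z(p)=z(p)-z_R+O(\delta^2),\qquad\bar Z(p)=z(p)-z_R+O(\delta^2).
\end{equation}

\smallskip\noindent\emph{Step 2: potentials for the two pairs.}
Take distinct $p,p'\in K$ and use the coordinates of their last common ancestor. By \eqref{eq:label} and \eqref{eq:read}, the increments of $\xi_1$ and $\xi_2$ between them differ by $O(\rho^{5/4})$. By \eqref{eq:holder}, the ratio of these increments lies in $[\frac12,2]$. So $p_2=h(p_1)$ on $K$ for an increasing bi-Lipschitz function $h$, which we extend to $\R$ with the same properties. Let $\phi'=h$, and let $\phi^*$ be the Legendre transform of $\phi$. Then
$$F_{12}(y):=\phi(y_1)+\phi^*(y_2)-y_1y_2=\int_{h^{-1}(y_2)}^{y_1}(h(r)-y_2)\,dr\ge c_0|y_2-h(y_1)|^2,$$
with $c_0>0$ independent of the initial length, and $F_{12}=0$ on $K$. In the same way, using $\bar Z$, we obtain $F_{34}$ for the coordinates $3$ and $4$.

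\smallskip\noindent\emph{Step 3: potentials for $\tilde c$.}
We attach to each row polynomials $u_i^R$ of degree at most two such that $F_R=\tilde c-\sum_iu_i^R$ has value $0$, gradient $0$ and Hessian $H(x)$ at the base point $x$. For a child $R'$ we have $x'-x\in\ker H(x)$ and $|x'-x|\le C\delta$. Hence $F_R(x')=O(\delta^3)$ and $DF_R(x')=O(\delta^2)$, while $D^2F_R(x')-H(x')$ is diagonal and $O(\delta)$. We can therefore choose the polynomials inductively so that $u_i^{R'}-u_i^R=O(\delta^3)$ on $E_i(R)$.

They converge uniformly to continuous functions $\tilde u_i$ on the projections $E_i$ of $K$. The function $\tilde F=\tilde c-\sum_i\tilde u_i$ vanishes on $K$. By Taylor's theorem, for every row $R$,
\begin{equation}\label{eq:lower}
\tilde F(y)\ge c_0\dist(y-x,W(x))^2-C\delta^3\qquad\text{on }\prod_i(E_i\cap E_i(R)).
\end{equation}

\smallskip\noindent\emph{Step 4: positivity.}
The function $F=\tilde F+\alpha F_{12}+\beta F_{34}$ has the form $c-\sum_iu_i$ and vanishes on $K$. Let $y\in\prod_iE_i\setminus K$, and let $p^i\in K$ be the point with $p_i^i=y_i$. The $p^i$ are not all equal. Let $R$ be their last common ancestor, so that $\rho(p^1,p^j)=\delta$ for some $j$.

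Suppose that $F(y)\le0$. By \eqref{eq:lower} and Step 2, each of
$$\dist(y-x,W(x)),\qquad|y_2-p_2^1|,\qquad|y_4-p_4^3|$$
is $O(\delta^{3/2})$. In view of \eqref{eq:relation}, so are $Z(y)-\bar Z(y)$, $Z(y)-Z(p^1)$ and $\bar Z(y)-\bar Z(p^3)$. Thus \eqref{eq:read} gives $z(p^1)-z(p^3)=O(\delta^{3/2})$. By \eqref{eq:label} and \eqref{eq:holder}, $|p^1-p^3|=O(\delta^{15/13})$.

The first three coordinates of $y-p^1$ are therefore $O(\delta^{15/13})$. By \eqref{eq:expansion}, the vector $y-p^1$ is also within $O(\delta^{3/2})$ of $W(x)$. Condition {\bf H1} now gives $|y-p^1|=O(\delta^{15/13})$. On the other hand, \eqref{eq:holder} gives $|y_j-p_j^1|\ge C^{-1}\delta^{21/20}$. As $15/13>21/20$, and the constants in this proof do not depend on the initial length, this is impossible when that length is small.
\end{proof}

\subsection{Six tangent lines}

\begin{proof}[Proof of Theorem~\ref{thm:dimension}(b)]
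Since $\Theta$ is open and $d\ge3$, it contains an obtuse triple spanned by linearly independent vectors $f_1,f_2,f_3$. Normalize them so that $f_i\cdot f_j=-1$ for $i\ne j$, and choose $n\in\R^d$ with $n\cdot f_i=-1$ for each $i$. For small $\eps>0$ and $i=1,2,3$, put
$$e_{2i-1}=f_i+\eps n,\qquad e_{2i}=f_i-\eps n.$$
These vectors span lines in $\Theta$. For $y\in\R^6$ let $X_i=y_{2i-1}+y_{2i}$ and $Y_i=y_{2i-1}-y_{2i}$, and let $X=\sum_iX_i$ and $Y=\sum_iY_i$. With $k_i=1+|f_i|^2$ and $\kappa=\eps^2(1+|n|^2)$,
$$-\Big|\sum_ly_le_l\Big|^2=(X+\eps Y)^2-\sum_ik_iX_i^2-\kappa Y^2.$$
Define $k$ by $2/k+1/k_3=1/\kappa$. For small $\eps$ we have $0<k<1$, so $\alpha=k_1-k$ and $\beta=k_2-k$ are positive. Modulo diagonal forms, $-X_i^2$ and $-2y_{2i-1}y_{2i}$ both equal $Y_i^2$. If $c_{ij}=-e_i\cdot e_j$, the Hessian of $\tilde c$ therefore agrees off the diagonal with
$$H_0[y]=(X+\eps Y)^2+kY_1^2+kY_2^2+k_3Y_3^2-\kappa Y^2.$$
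By the Cauchy--Schwarz inequality, this form is positive semidefinite, and its kernel is
$$W=\{y:\ kY_1=kY_2=k_3Y_3=-\kappa X/\eps\}.$$

The functions $X_1,X_2,X_3$ are coordinates on $W$. The span of the $y_l^2$ on $W$ contains $X_iY_i$ and $X_i^2+Y_i^2$. Hence it contains $X_iX$, then $X^2$, then $X_i^2$, and then $X_i(X-X_i)$. The last three forms span the mixed monomials, so $H_0$ is transversal.

If $y\in W$ and $y_1=y_2=0$, then $X_1=X=Y_2=0$. If also $y_3=0$, then $X_2=0$, and so $y=0$. This is {\bf H1}. The relation $Y_1=Y_2$ has $r=(1,-1,-1,1)$, which gives {\bf H2}. Finally, $T=\{X=Y_1=Y_2=Y_3=0\}$. On this plane $y_{2i-1}=y_{2i}=X_i/2$, which gives {\bf H3}, and the map $e(y)=\sum_{l\le6}y_le_l=\sum_iX_if_i$ is injective.

By Remark~\ref{rem:open}, these properties persist, with the same $\alpha$ and $\beta$, for all six-tuples of vectors in a neighbourhood of $(e_1,\dots,e_6)$. We take it small enough that they span lines in $\Theta$, and let $U$ be the open set of the corresponding six-tuples of lines.

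Given skeletons as in the theorem, parametrize the first six limbs so that the vectors $\lambda_ig_i'(x_i^0)$ form a tuple in this neighbourhood. Let $T$ and $e(y)$ now refer to that tuple. For $j>6$, use nonflatness to choose $x_j^0$ so that $g_j'(x_j^0)$ is not orthogonal to the plane $e(T)$. The forms $\ell_j$ of Lemma~\ref{lem:border} then do not vanish identically on $T$. That lemma yields an $m\times m$ transversal matrix which agrees with $D^2\tilde c(x^0)$ off the diagonal and satisfies {\bf H1}--{\bf H3}. Theorem~\ref{thm:fractal} applies to the cost \eqref{eq:cost}.
\end{proof}

\section{Root length for positive densities}\label{sec:length}

Under regularity assumptions on the data, the length of a suitable layerwise barycenter is bounded in \cite{KPS} in terms of the lengths of the samples. Theorem~\ref{thm:dichotomy}(a) gives a length bound for classical barycenters when there is no obtuse triple. In the remaining case, no bound of that form holds even for smooth positive densities with a common upper bound, and even if we discard most of the mass.

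\begin{corollary}\label{cor:length}
Let the skeletons be as in Theorem~\ref{thm:dichotomy}(b) or Theorem~\ref{thm:dimension}(b). There is $\Lambda<\infty$ with the following property. For every $L\ge1$ there are smooth functions $\rho_i:\R^d\to(0,\Lambda]$, which restrict to probability densities on the $S_i$, such that every barycenter of these densities gives mass less than $1/L$ to every compact connected set of length at most $L$.
\end{corollary}

\begin{proof}
Let $\mu_i$ and $\nu$ be given by the theorem; in either case $\nu$ is purely unrectifiable. Approximate the densities of the $\mu_i$ in $L^1(\mathcal H^1|_{S_i})$ by uniformly bounded, smooth, positive probability densities. Suppose the assertion fails for some $L$. Then the $n$th approximation has a barycenter $\nu_n$ with $\nu_n(\Sigma_n)\ge1/L$, for some compact connected set $\Sigma_n$ of length at most $L$.

The $\nu_n$ are supported in a fixed compact set, and every weak limit is a barycenter of the $\mu_i$. Thus $\nu_n\to\nu$. The $\Sigma_n$ are uniformly bounded, so a subsequence converges in the Hausdorff metric to a compact connected set $\Sigma$, and $\nu(\Sigma)\ge1/L$. By Go{\l}ab's semicontinuity theorem, $\Sigma$ has length at most $L$. A compact connected set of finite length is a Lipschitz image of $[0,1]$; see \cite[Section 4.4]{AT} for both facts. This contradicts the pure unrectifiability of $\nu$.
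\end{proof}

\begin{remark}
Five marginals are used in Lemma~\ref{lem:pattern} to write the double well $t^2(t-\eta)^2$ as a sum of functions of single coordinates. The proof of Theorem~\ref{thm:dichotomy}(a) works for all $m\ge3$, but we have not decided part (b) for $m=3$ or $4$. We have not optimized the exponent in Theorem~\ref{thm:dimension}. Our results concern what can happen for some mass distribution on given skeletons, and they leave open the behaviour of the barycenter for typical densities.
\end{remark}

\end{document}
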